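\documentclass[11pt]{article}
\usepackage[paper=a4paper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Bx}{Box}

\begin{document}

\title{Prediction-Augmented Facility Location:\\ The Coordinate Median in Its Best Coordinate System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coordinate median is the standard strategyproof mechanism for locating a facility in Euclidean space. Its prediction-augmented version adds a phantom agent of relative weight $c$ at a predicted location. The mechanism also depends on a coordinate system, whose choice affects neither strategyproofness nor robustness. We ask how good the mechanism becomes when a prediction of the agents' locations is used to choose the axes.

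We give the exact answer in high dimension, for agents with arbitrary public weights. The best possible consistency is $\sqrt{1+\gamma^2}$, where $\gamma=\max\{0,\sqrt2\,\frac{1-c}{1+c}-1\}$. It is achieved for $n$ agents in every dimension $d\ge n(n-1)/2$, and for each $c>0$ it is approached as $d\to\infty$, uniformly in $n$. In particular, when $d\ge n(n-1)/2$, the plain coordinate median in its best coordinate system has ratio $1/\cos(\pi/8)\approx1.082$. For comparison, its ratio in high dimension approaches $1.547$ with fixed axes and is at least $\sqrt2-o(1)$ with random axes. The plane is strictly worse: there even the best axes can lose a factor of $1.149$. We also prove that no deterministic strategyproof mechanism beats our consistency while improving our robustness by a factor of $1.1$.

\vspace{1em}
\noindent\textbf{Keywords: }Weighted Facility Location, Coordinate Median, Choice of Axes, Consistency and Robustness.
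\end{abstract}

\section{Introduction}

In the Facility Location Problem (FLP), $n$ agents have preferred locations $P=(p_1,\dots,p_n)$ in $\R^d$, and a planner chooses one point to serve them all. The utilitarian cost $C(z,P)$ of a point $z$ is its average distance to the agents, weighted by their importance. It is minimized by a geometric median $o(P)$.

When locations are private, the planner needs a strategyproof mechanism \cite{PT}. For $d\ge2$ the geometric median can be manipulated. The usual substitute is the Coordinate Median (CM), which takes a median along each axis. Its approximation ratio is $\sqrt2$ in the plane \cite{Meir,GH} and tends to $\sqrt{6\sqrt3-8}\approx1.547$ as the dimension grows \cite{GJ}.

Predictions can improve on these ratios. The Coordinate Median with Prediction (CMP) of Agrawal et al.\ \cite{ABGOT} adds $cn$ phantom points at a predicted optimal location. Shi and Xue \cite{SX} analyze it for weighted agents, and they also consider a planner who has a prediction for every agent. We work in this last model. A mechanism $f$ sees the weights, a predicted profile $\hat P$, and the reports $P$. It is $\alpha$-consistent if
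\[
C(f(P,P),P)\le\alpha\, C(o(P),P)\quad\text{for all }P,
\]
and $\beta$-robust if
\[
C(f(P,\hat P),P)\le\beta\, C(o(P),P)\quad\text{for all }P,\hat P.
\]

The worst-case instances of \cite{ABGOT,SX} consist of clusters on the coordinate axes. A planner who expected such an instance would choose other axes, and doing so would cost nothing in robustness. This suggests the question of this paper: \emph{how good is CMP in the best coordinate system for the instance?}

\subsection{Our Contributions}

We call CMP with optimally chosen axes and phantom location the \emph{Oriented CMP} (OCMP). For $c\in[0,1)$, put
\[
\gamma(c)=\max\Big\{0,\ \sqrt2\,\frac{1-c}{1+c}-1\Big\},\qquad
\alpha(c)=\sqrt{1+\gamma(c)^2},
\]
\[
\beta(c)=\sqrt{1+\max_{0\le x\le1}\frac{(1-x)(1+c+2x)^2}{(1+x)(1-c)^2}}.
\]

\begin{theorem}\label{thm:main}
OCMP is deterministic, strategyproof, and $\beta(c)$-robust, for all weights and in every dimension. Its consistency is as follows.
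\begin{enumerate}
\item[(a)] If the prediction is correct, its affine hull has dimension $k$, and $d\ge k(k+1)/2$, then the approximation ratio is at most $\alpha(c)$. In particular, OCMP is $\alpha(c)$-consistent when $d\ge n(n-1)/2$.
\item[(b)] For every $\varepsilon\in(0,1/2)$ there is $d_0$ such that OCMP is $(\alpha(c-2\varepsilon)+\varepsilon)$-consistent for all $d\ge d_0$, all $c\ge2\varepsilon$, all $n$, and all weights.
\item[(c)] In no dimension $d\ge2$ does any rule for choosing the axes and the phantom location guarantee a consistency below $\alpha(c)$ for all weights, even when $n=3$.
\end{enumerate}
\end{theorem}

At $c=0$ the consistency is $1/\cos(\pi/8)<1.083$. The robustness is $\beta(0)=\sqrt{6\sqrt3-8}$, which no deterministic strategyproof mechanism can improve uniformly in $n$ and $d$ \cite{Jia}. The function $\alpha$ first reaches $1$ at $c^*=3-2\sqrt2$, where $\beta(c^*)<1.862$. The robustness bound follows the analysis of Gravin and Jia \cite{GJ}; our contribution is the consistency.

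Some assumption on the dimension is necessary. In the plane, the worst-case consistency at $c=0$ is at least $(1+\sqrt6)/3>1.149$ (Theorem~\ref{thm:plane}). However, a randomized version of OCMP is $\alpha(c)$-consistent and $\beta(c)$-robust in every dimension, including the plane (Theorem~\ref{thm:random}).

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $0\le c<c^*$, and $\alpha'<\alpha(c)$. There are $n$ and weights for which no deterministic strategyproof mechanism is both $\alpha'$-consistent and $\frac{\sqrt{2+2c^2}}{1-c}$-robust.
\end{theorem}

Theorem~\ref{thm:lower} does not assume anonymity. Its robustness threshold is within a factor of $1.1$ of $\beta(c)$.

\subsection{Related Work}

\subsubsection{Strategic Facility Location.}
Medians with phantom points go back to Moulin \cite{Moulin} on the line and to \cite{KR,PSS} in the plane. Goel and Hann-Caruthers \cite{GH} show that CM is the best deterministic anonymous mechanism in the plane. Jia \cite{Jia} extends this to every dimension, and removes anonymity as $n\to\infty$.

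The work closest to ours concerns rotating the axes. Gershkov, Moldovanu, and Shi \cite{GMS} treat the axes as a design choice in a Bayesian voting model, and show that rotation helps for certain distributions. Barak \cite{Barak} proves that uniformly random axes give ratio $4/\pi$ in the plane, but at least $\sqrt2-O(d^{-1/2})$ in $\R^d$. Averaging over all axes therefore cannot prove Theorem~\ref{thm:main}. In statistics, the quarter median \cite{BG} also uses data-dependent axes, chosen to equipartition the data. For the best axes in high dimension, we know of no earlier bound below the fixed-axes value $1.547$.

\subsubsection{Prediction-Augmented Algorithms.}
In the plane, CMP is $\frac{\sqrt{2+2c^2}}{1+c}$-consistent and $\frac{\sqrt{2+2c^2}}{1-c}$-robust. This is optimal for deterministic anonymous mechanisms that receive only a predicted optimum \cite{ABGOT}. Gravin and Jia \cite{GJ} analyze CMP in $\R^d$, and Barak \cite{Barak} combines it with random rotations. Predictions of individual locations appear in \cite{BGS} for the egalitarian cost, and in \cite{BGT} under a promise that most of them are nearly correct.

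The bounds of Shi and Xue \cite{SX} depend on the ratio of the largest weight to the smallest, because their mechanism does not use the weights. Their impossibility argument for $1$-consistency likewise keeps the mechanism fixed while the weights change. Our mechanisms use the public weights in the standard way, so that argument does not apply to them.

\section{Preliminaries}

\paragraph{FLP With Weights.}
Agent $i$ has a public weight $w_i>0$, with $\sum_iw_i=1$. We write $w(S)$ for the weight of a set $S$ of agents, and $C(z,P)=\sum_iw_i\|p_i-z\|$ with the Euclidean norm. When $P$ is clear we write $C(z)$.

\paragraph{Strategic FLP.}
A mechanism is \emph{strategyproof} if, for every prediction and all reports of the others, no agent can bring the facility closer to herself by misreporting. It is \emph{unanimous} if it returns $p$ whenever everyone reports $p$. Finite robustness implies unanimity.

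\paragraph{Median Boxes.}
Throughout, $q=(1+c)/2$. For an orthonormal basis $\mathcal E$, let $\Bx_{\mathcal E}(P)$ be the set of points $z$ such that
\begin{equation}\label{eq:box}
w(\{i:\ip{p_i-z}{e}>0\})\le q\quad\text{and}\quad w(\{i:\ip{p_i-z}{e}<0\})\le q\qquad\text{for all }e\in\mathcal E.
\end{equation}
This is a product of compact intervals, which are nonempty because $q\ge1/2$. Adding a phantom of weight $c$ at a point $a$ and taking weighted medians along $\mathcal E$, with ties broken toward $a$, is the same as projecting $a$ onto $\Bx_{\mathcal E}(P)$. This is what we mean by CMP.

\section{The Oriented Mechanism and Its Analysis}

\subsection{Letting the Prediction Choose the Axes}

\begin{algorithm}[ht]
\caption{Oriented Coordinate Median with Prediction (OCMP)}
\KwIn{Weights $w$; prediction $\hat P$; reports $P$; confidence $c\in[0,1)$}
\KwOut{A facility location in $\R^d$}
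Without looking at $P$, choose an orthonormal basis $\mathcal E$ and a point $a\in\Bx_{\mathcal E}(\hat P)$ that jointly minimize $C(a,\hat P)$\;
\Return{the point of $\Bx_{\mathcal E}(P)$ nearest to $a$}
\end{algorithm}

The minimum exists because \eqref{eq:box} is a closed condition on $(\mathcal E,z)$ and the cost is coercive. If $P=\hat P$, the output is $a$. Thus, to bound the consistency, it suffices to find a cheap point in some median box.

For strategyproofness, consider one coordinate, and suppose that agent $i$ lies strictly below the output $z$. If $z>a$ in this coordinate, then the agents at or above $z$ have weight more than $q$, whatever $i$ reports. If $z\le a$, then the agents strictly below $z$ have weight at most $q$, whatever $i$ reports. In neither case can she lower the output. The case of an agent above $z$ is symmetric, so a misreport helps in no coordinate.

\subsection{Consistency Analysis}

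We first describe the worst instances, and then show that no other instance is worse.

\begin{definition}[Three-Cluster Instances]\label{def:three}
Let $c<c^*$, so that $s=(1-q)/q$ lies in $(1/\sqrt2,1]$, and put $H=s/(\sqrt2-s)$. For $W\in(q,1)$, place weight $W/2$ at each of $A=(-1,0)$ and $B=(1,0)$, and weight $1-W$ at $O=(0,H)$. Any further coordinates are zero.
\end{definition}

\begin{lemma}\label{lem:three}
Let $\alpha'<\alpha(c)$. If $W$ is close enough to $q$, then $C(z)>\alpha' C(O)$ whenever $\ip{z-A}{z-B}\le0$.
\end{lemma}

\begin{proof}
The condition on $z$ says that $\|z\|\le1$. By continuity it suffices to show $C(z)\ge\alpha(c)C(O)$ at $W=q$. Projecting $z-A$ on $(1,1)/\sqrt2$ and $z-B$ on $(-1,1)/\sqrt2$ gives
\[
\frac{C(z)}q\ge\frac{1+z_2}{\sqrt2}+s(H-z_2)\ge\sqrt2-s+sH.
\]
Since $C(O)/q=\sqrt{1+H^2}$, the ratio is at least $\sqrt{(\sqrt2-s)^2+s^2}=\alpha(c)$.
\end{proof}

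\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
There is nothing to prove for $c\ge c^*$. Otherwise use Definition~\ref{def:three}. Since $W>q$, each coordinate of a point $z\in\Bx_{\mathcal E}(P)$ lies between the corresponding coordinates of $A$ and $B$. Hence $\ip{z-A}{z-B}\le0$ for every basis, and Lemma~\ref{lem:three} applies.
\end{proof}

The upper bound starts by relaxing orthonormal bases to families of vectors with $\sum_jv_jv_j^{\top}=I$. If no such family satisfies \eqref{eq:box} at a point $y$, we will find a whole cube of directions in which more than weight $q$ lies beyond $y$. A fixed-point argument aims this cube directly away from the optimum. Averaging over the cube then shows that $y$ is cheap. The next lemma is the inequality needed for this average.

\begin{lemma}\label{lem:cube}
Let $Y=\omega_0G/\sqrt3+\sum_{l=1}^m\omega_lU_l$, where $\sum_{l=0}^m\omega_l^2=1$, $G$ is standard Gaussian, the $U_l$ are uniform on $[-1,1]$, and all are independent. For $x\in[-1,1]$ and $r=\sqrt{1-x^2}$,
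\begin{equation}\label{eq:cube}
\Pr(x+rY>0)\le q\,(1+x+\gamma(c)\,r).
\end{equation}
\end{lemma}

\begin{proof}
By the central limit theorem we may assume $\omega_0=0$, since upper bounds on probabilities of open sets pass to weak limits. Then $Y$ has variance $1/3$ and an even log-concave density. Ball \cite{Ball} proved that hyperplane sections of a unit cube have volume at most $\sqrt2$, so this density is at most $1/\sqrt2$. Hence $T(u)=\Pr(|Y|>u)$ is convex and log-concave on $[0,\infty)$, with
\[
T(0)=1,\qquad T(u)\ge1-\sqrt2\,u,\qquad\int_0^\infty2uT(u)\,du=\tfrac13 .
\]

\emph{Step 1: a lower bound on the tail.} Put $\kappa=2\sqrt2-2$. We claim that
\begin{equation}\label{eq:tail}
T(t)\ge(1-t)e^{-\kappa t}\qquad(0\le t\le1).
\end{equation}
We compare $T$ with an exponential tail, a standard device for log-concave laws. Fix $t\in(0,1)$. If $T(t)=0$, convexity would bound the variance by $t^2/3$, so $0<T(t)<1$. By log-concavity there is $\lambda>0$ with $T(u)\le D(u):=T(t)e^{-\lambda(u-t)}$ for all $u\ge0$.

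Since $D(0)\ge1$, there is $u_0\ge0$ with $D(u_0)(1+\lambda u_0)=1$. Put $\rho=D(u_0)\in(0,1]$ and $M=\lambda\rho$, so that $Mu_0=1-\rho$. Then
\[
T(u)\le1-Mu\quad(u\le u_0),\qquad T(u)\le\rho e^{-\lambda(u-u_0)}\quad(u\ge u_0),
\]
where the first bound uses convexity. Comparing slopes at $0$ gives $M\le\sqrt2$. Integrating against $2u$ gives $M^2\le1+3\rho^2+2\rho^3$.

These bounds imply $M\le1+\kappa\rho$. For $\rho\ge1/2$ this follows from the first. For $\rho\le1/2$ it follows from the second, because $(3-\kappa^2)\rho+2\rho^2$ is increasing and equals $2\kappa$ at $\rho=1/2$. Using $e^{z-1}\ge z$, we obtain
\[
T(t)=\rho\,e^{(1-\rho-Mt)/\rho}\ge\rho\,e^{(1-t)/\rho-1}e^{-\kappa t}\ge(1-t)e^{-\kappa t}.
\]

\emph{Step 2: the case $0\le x\le1/\sqrt2$.} Put $t=x/r\in[0,1]$. We have $\kappa<5/6$, and $e^{5t/6}\le1+5t/6+t^2/2$ because $e^{5/6}<7/3$. Using $t^3\le t^2$,
\[
\kappa(1+t)e^{\kappa t}\le\frac{30+55t+55t^2}{36}\le1+t+2t^2,
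\]
where the last step holds because $17t^2-19t+6$ has no real root. Together with \eqref{eq:tail} and $\sqrt{2(1+t^2)}\ge1+t$, this yields
\[
T(t)\ge\frac{\kappa(1-t^2)}{1+t+2t^2}\ge\frac{\kappa(1-t^2)}{1+t^2+t\sqrt{2(1+t^2)}}=\kappa(1-\sqrt2\,x).
\]
Therefore $\Pr(x+rY>0)=1-T(t)/2\le(2-\sqrt2)(1+x)$. In this range $r\ge(\sqrt2-1)(1+x)$. The definition of $\gamma$ gives $q(1+(\sqrt2-1)\gamma(c))\ge2-\sqrt2$. So the right side of \eqref{eq:cube} is at least $(2-\sqrt2)(1+x)$, as required.

\emph{Step 3: the case $x\ge1/\sqrt2$.} The right side of \eqref{eq:cube} is concave in $x$. It is at least $1$ at $x=1/\sqrt2$ by Step 2, and it equals $2q\ge1$ at $x=1$.

\emph{Step 4: the case $x<0$.} The value $x=-1$ is trivial, so put $t=|x|/r$. Gauss's inequality for unimodal variables gives $T(t)\le1-t$ for $t\le2/3$, and $T(t)\le4/(27t^2)$ for $t\ge2/3$. In the first case $T(t)\le1-|x|$. In the second case $x^2\ge4/13$, so
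\[
T(t)\le\frac{4(1+|x|)}{27x^2}(1-|x|)\le1-|x|.
\]
In both cases $\Pr(x+rY>0)=T(t)/2\le(1+x)/2\le q(1+x)$.
\end{proof}

To treat parts (a) and (b) together, we work in a subspace and represent the rest of the space by Gaussian noise. For part (a) the noise is zero.

\begin{definition}[Balanced Directions and Framed Points]
Fix $P$ and a linear subspace $V$ of dimension $k\ge1$. Let $h_i$ be the distance from $p_i$ to $V$. For $y\in V$ and $\xi=(v,\sigma)\in V\times\R$, put
\[
\pi_y(\xi)=\sum_iw_i\Pr\big(\ip{p_i-y}{v}+\sigma h_iG>0\big),
\]
where $G$ is standard Gaussian. Call $\xi$ \emph{balanced at $y$} if $\pi_y(\xi)\le q$ and $\pi_y(-\xi)\le q$. Call $y$ \emph{framed} if there are finitely many $(v_j,\sigma_j)$, all balanced at $y$, with
\[
\sum_jv_jv_j^{\top}=I_V\qquad\text{and}\qquad\sum_j\sigma_j^2=1 .
\]
\end{definition}

Balance is preserved by scaling $\xi$ and by changing the sign of $\sigma$. The direction $(0,1)$ is always balanced. By Fatou's lemma, the set $\{(y,\xi):\pi_y(\xi)>q\}$ is open. Also $\pi_y(\xi)+\pi_y(-\xi)\le1\le2q$. These two facts give the following \emph{sign rule}: on a connected set of directions that are unbalanced at $y$, either $\pi_y(\xi)>q$ throughout or $\pi_y(-\xi)>q$ throughout.

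\begin{lemma}\label{lem:framed}
There is a framed point $y\in V$ with $C(y)\le\alpha(c)\,C(0)$.
\end{lemma}

\begin{proof}
Suppose not. Write $\alpha=\alpha(c)$ and $\gamma=\gamma(c)$.

\emph{Step 1: certificates.} We use the separation argument from John's ellipsoid theorem \cite{John}. If $y$ is not framed, then $(I_V,1)/(k+1)$ lies outside the convex hull of the compact set
\[
\{(vv^\top,\sigma^2):\ (v,\sigma)\text{ balanced at }y,\ \|v\|^2+\sigma^2=1\}.
\]
The point and the set lie in a common affine hyperplane that misses the origin. Strict separation therefore gives a quadratic form $Q$ on $V$ and a number $\theta$ with
\begin{equation}\label{eq:cert}
\tr Q+\theta>0,\qquad Q(v)+\theta\sigma^2<0\ \text{ for all nonzero $(v,\sigma)$ balanced at $y$}.
\end{equation}
Call $(Q,\theta)$ a \emph{certificate} at $y$. The certificates at $y$ form a convex set. Each of them is also a certificate at all nearby points. Indeed, the unit directions with $Q(v)+\theta\sigma^2\ge0$ form a compact set, and being unbalanced is an open condition on $(y,\xi)$.

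The points that have a certificate thus form an open set containing $\{y\in V:C(y)\le\alpha C(0)\}$. By compactness, for some $\eta>0$ this open set contains
\[
K=\{y\in V:\ C(y)\le\alpha C(0)+\eta\}.
\]
The set $K$ is compact and convex, with $0$ in its interior relative to $V$. A partition of unity gives certificates $(Q_y,\theta_y)$ that depend continuously on $y\in K$.

\emph{Step 2: a unit vector field.} Since $(0,1)$ is balanced, $\theta_y<0$. Hence $Q_y$ has a positive eigenvalue. All its other eigenvalues are negative. Otherwise $Q_y\ge0$ on the unit circle of some plane, so all directions $(v,0)$ on that circle would be unbalanced. The circle is connected and contains antipodal pairs, which contradicts the sign rule.

The top eigenvalue is therefore simple. Its eigenvectors are unbalanced, so exactly one of the two unit eigenvectors, call it $e(y)$, satisfies $\pi_y(e(y),0)>q$. The eigenline varies continuously and this inequality is an open condition. Hence $e(y)$ is continuous on $K$.

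\emph{Step 3: a fixed point.} Send $y\in K$ to the point where the ray from $0$ in direction $e(y)$ leaves $K$. By Brouwer's theorem this map has a fixed point $y$. Writing $e=e(y)$, we have
\begin{equation}\label{eq:fixed}
y=\tau e\ \text{ for some }\tau>0,\qquad C(y)=\alpha C(0)+\eta .
\end{equation}
Extend $e$ to an orthonormal eigenbasis $e,e_2,\dots,e_k$ of $Q_y$. Consider the cube of directions
\[
(v,\sigma)=\Big(e+\sum_{l=2}^kb_le_l,\ \sigma\Big),\qquad|b_l|\le1,\quad|\sigma|\le1 .
\]
On this cube $Q_y(v)+\theta_y\sigma^2\ge\tr Q_y+\theta_y>0$, so all these directions are unbalanced. The cube contains $(e,0)$, and the sign rule gives $\pi_y>q$ on all of it.

\emph{Step 4: averaging over the cube.} Take the $b_l$ independent and uniform on $[-1,1]$, and take $\sigma=1/\sqrt3$. Let $\mu_i$ be the probability, over $b$ and $G$, that $\ip{p_i-y}{v}+\sigma h_iG>0$. By Step 3, $\sum_iw_i\mu_i\ge q$. We claim that
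\begin{equation}\label{eq:agent}
\alpha\|p_i\|-\|p_i-y\|\ge\tau\,(\mu_i/q-1)\qquad\text{for every }i.
\end{equation}
If $p_i=y$, then $\mu_i=0$ and this is clear. Otherwise put $\ell=\|p_i-y\|$, $x=\ip{p_i-y}{e}/\ell$, and $r=\sqrt{1-x^2}$. Since
\[
h_i^2+\sum_{l\ge2}\ip{p_i-y}{e_l}^2=\ell^2r^2,
\]
we can write $\ip{p_i-y}{v}+\sigma h_iG=\ell(x+rY)$ with $Y$ as in Lemma~\ref{lem:cube}. That lemma gives $\mu_i/q-1\le x+\gamma r$. On the other hand, $y=\tau e$ implies $\|p_i\|^2=(\ell+\tau x)^2+(\tau r)^2$. By Cauchy--Schwarz, $\alpha\|p_i\|\ge\ell+\tau x+\gamma\tau r$. This proves \eqref{eq:agent}.

The weighted sum of \eqref{eq:agent} is $\alpha C(0)-C(y)\ge0$, contradicting \eqref{eq:fixed}.
\end{proof}

We return to orthonormal bases by Naimark's dilation. Suppose $v_1,\dots,v_d\in V$ satisfy $\sum_jv_jv_j^\top=I_V$. The $k\times d$ matrix with these columns has orthonormal rows, so it extends to an orthogonal matrix. Hence there is an orthonormal basis of $\R^d$ whose projections onto $V$ are $v_1,\dots,v_d$.

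\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The case $k=0$ is trivial. Translate so that $o(P)=0$, and let $V$ be the affine hull of $P$, which contains $0$. All $h_i$ vanish, so $\sigma$ plays no role. Take $y$ from Lemma~\ref{lem:framed}. By Carath\'eodory's theorem for cones, $I_V=\sum_jv_jv_j^\top$ for at most $k(k+1)/2\le d$ balanced vectors. Pad the list with zero vectors and dilate it to a basis $\mathcal E=(e_j)$. Since $\ip{p_i-y}{e_j}=\ip{p_i-y}{v_j}$, the point $y$ lies in $\Bx_{\mathcal E}(P)$.
\end{proof}

In part (b) the profile may span the whole space. We keep a bounded number of principal directions and rotate the others at random. As in \cite{DF}, the rotated part then looks like Gaussian noise.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume $o(P)=0$ and $C(0)=1$. Let $S=\{i:\|p_i\|\le4/\varepsilon\}$, so that $w(S)\ge1-\varepsilon/4$. Put $k=\lceil256/\varepsilon^5\rceil$ and $m=d-k$, with $d$ large. The matrix $\sum_{i\in S}w_ip_ip_i^\top$ has trace at most $4/\varepsilon$. Let $V$ be spanned by its top $k$ eigenvectors. By Cauchy--Schwarz,
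\begin{equation}\label{eq:spectral}
\sum_{i\in S}w_i|\ip{p_i}{g}|\le\frac{2\|g\|}{\sqrt{\varepsilon k}}\qquad(g\in V^\perp).
\end{equation}
Apply Lemma~\ref{lem:framed} with confidence $c-2\varepsilon$, that is, with threshold $q-\varepsilon$. We get $y\in V$ with $C(y)\le\alpha(c-2\varepsilon)$ and balanced directions $(v_j,\sigma_j)$, $j=1,\dots,N$. We may take $\sigma_j\ge0$ and, by Carath\'eodory's theorem, $N\le k^2+1$.

\emph{A random basis.} Choose integers $n_j\ge1$ with $\sum_jn_j=d$ and $|n_j-\sigma_j^2d|\le2N$. Take $n_j$ copies of $v_j/\sqrt{n_j}$ for each $j$, dilate these vectors to a basis, and apply a uniformly random orthogonal map of $V^\perp$. Call the resulting basis $\mathcal E$. A basis vector $e$ that comes from $v_j$ satisfies
\[
\sqrt{n_j}\,e=v_j+\tilde\sigma_j\sqrt m\,\Theta,\qquad\tilde\sigma_j=\sqrt{(n_j-\|v_j\|^2)/m},
\]
where $\Theta$ is uniform on the unit sphere of $V^\perp$. We have $\sum_j\tilde\sigma_j^2=1$ and $|\tilde\sigma_j^2-\sigma_j^2|\le(2N+k+1)/m$. Realizing $\Theta$ as a normalized Gaussian vector couples its first coordinate $\Theta_1$ with $G$ so that
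\[
\E\,|\tilde\sigma_j\sqrt m\,\Theta_1-\sigma_jG|\le\delta.
\]
Here $\delta>0$ depends only on $k$ and $d$, and tends to $0$ as $d\to\infty$.

\emph{The distance from $y$ to the box.} Let $z$ be the projection of $y$ onto $\Bx_{\mathcal E}(P)$. For $e$ as above, put $\Delta=\sqrt{n_j}\ip{z-y}{e}$. For $t\ge4\delta/\varepsilon$, define
\[
\Psi(\Theta)=\sum_{i\in S}w_i\,\varphi\big(\sqrt{n_j}\ip{p_i-y}{e}\big),\qquad\varphi(u)=\min\{1,\max\{0,u/t\}\}.
\]
If $\Delta>t$, then the agents with $\sqrt{n_j}\ip{p_i-y}{e}>t$ have weight more than $q$, so $\Psi>q-\varepsilon/4$. On the other hand, $\ip{p_i-y}{\Theta}$ has the law of $h_i\Theta_1$, and $\sum_iw_ih_i\le1$. Balance and the coupling therefore give
\[
\E\Psi\le q-\varepsilon+\delta/t\le q-3\varepsilon/4.
\]

By \eqref{eq:spectral}, $\Psi$ is Lipschitz with constant $L=2\tilde\sigma_j\sqrt m/(t\sqrt{\varepsilon k})$. For $m\ge4$, concentration on the sphere \cite{Ledoux} states that $\Pr(\Psi>\E\Psi+u)\le\exp(-mu^2/(4L^2))$. Take $u=\varepsilon/2$, and treat $-\Delta$ in the same way. This gives
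\[
\Pr(|\Delta|>t)\le2\exp\Big(-\frac{\varepsilon^3kt^2}{64\tilde\sigma_j^2}\Big),
\qquad\text{and hence}\qquad
\E\Delta^2\le\frac{16\delta^2}{\varepsilon^2}+\frac{128\tilde\sigma_j^2}{\varepsilon^3k}.
\]
(If $\tilde\sigma_j=0$, the probability is zero.) Each of the $n_j$ basis vectors from $v_j$ contributes $\Delta^2/n_j$ to $\|z-y\|^2$. Therefore
\[
\E\|z-y\|^2\le\frac{16N\delta^2}{\varepsilon^2}+\frac{128}{\varepsilon^3k}\le\varepsilon^2
\]
once $d$ exceeds a bound that depends only on $\varepsilon$. For some basis, then, $z\in\Bx_{\mathcal E}(P)$ has $C(z)\le C(y)+\varepsilon$.
\end{proof}

\subsection{Robustness Analysis}

The next lemma completes the proof of Theorem~\ref{thm:main}. It uses the relaxation of Gravin and Jia \cite{GJ}; we include a short proof that allows weights.

\begin{lemma}
For every basis $\mathcal E$ and every $z\in\Bx_{\mathcal E}(P)$, we have $C(z)\le\beta(c)\,C(o(P))$.
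\end{lemma}

\begin{proof}
Use the coordinates of $\mathcal E$. We may assume that $z=0$ and that $o=o(P)$ has norm $1$. Let $o^i$ be obtained from $o$ by keeping the coordinates $j$ with $p_{ij}o_j>0$ and setting the others to zero. Put $x_i=\|o^i\|$. By \eqref{eq:box}, $\sum_iw_ix_i^2\le q$. Also $\|p_i-o\|^2\ge(1-x_i^2)+\|p_i-o^i\|^2$.

With $t=\sqrt{\beta(c)^2-1}$, Cauchy--Schwarz and the triangle inequality give
\[
\beta(c)\|p_i-o\|-\|p_i\|\ \ge\ t\sqrt{1-x_i^2}-x_i\ \ge\ \frac{(1-x_i)(1+c+2x_i)}{1-c}-x_i\ =\ \frac{q-x_i^2}{1-q}.
\]
The second inequality is the definition of $\beta(c)$. The weighted sum of the right side is nonnegative.
\end{proof}

\subsection{The Trade-off and the Role of the Dimension}

The maximum that defines $\beta(c)$ is attained at $x=(\sqrt{3-2c}-1)/2$. The table gives some rounded values.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & $c=0$ & $c=0.1$ & $c=c^*\approx0.172$\\
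\midrule
Consistency with fixed axes, already in the plane \cite{ABGOT} & $1.414$ & $1.292$ & $1.225$\\
Consistency $\alpha(c)$ with the best axes & $1.082$ & $1.012$ & $1$\\
Robustness $\beta(c)$ & $1.547$ & $1.711$ & $1.861$\\
Threshold in Theorem~\ref{thm:lower} & $1.414$ & $1.579$ & $1.732$\\
\bottomrule
\end{tabular}
\end{center}

To compare the last two rows for all $c$, write $\beta_2(c)=\sqrt{2+2c^2}/(1-c)$. Then
\[
\frac{\beta(c)^2}{\beta_2(c)^2}=1+\frac1{2+2c^2}\max_{0\le x\le1}\Big[\frac{(1-x)(1+c+2x)^2}{1+x}-(1+c)^2\Big].
\]
The bracket has derivative $-4x(x+c)/(1+x)\le0$ with respect to $c$. So $\beta(c)/\beta_2(c)$ is largest at $c=0$, where it is below $1.1$.

For fixed axes, higher dimension makes CM worse. For the best axes, the plane is worse than the high-dimensional setting of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:plane}
For $d=2$ and $c=0$, no choice of axes guarantees a consistency below $(1+\sqrt6)/3$ for all weights.
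\end{theorem}

\begin{proof}
Before normalization, put weight $1$ at each vertex of an equilateral triangle of circumradius $1$, and weight $w_0<1$ at its center. The center has cost $3$. Any two vertices form a strict majority, so each coordinate of the output $z$ is the middle one among the three vertices. Thus $z$ shares each of its two coordinates with a vertex. It follows that $z$ lies on a circle that has a side as diameter.

Letting $w_0\to1$, it suffices to minimize the cost on this circle when $w_0=1$. By reflection we may restrict to the half-circle facing the triangle. Let $\psi\in[-\pi/2,\pi/2]$ be the angle from the midpoint of this half-circle. Put $u=\cos(\psi/2)$ and $R=\sqrt3/2$. The cost is
\[
\sqrt6\,u+\sum_{h\in\{1/2,\,3/2\}}\sqrt{(R+h)^2-4Rhu^2}.
\]
This is concave in $u\in[1/\sqrt2,1]$. Its endpoint values are $1+2\sqrt3$ and $1+\sqrt6$.
\end{proof}

The averaging argument of Barak \cite{Barak} gives the upper bound $4/\pi$ in this case. We have not determined the exact planar value. We also do not know whether the limit in Theorem~\ref{thm:main}(b) holds at $c=0$ itself, and our proof gives no efficient algorithm for finding the axes.

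Randomization removes the assumption on the dimension, because a lottery can imitate a point outside $\R^d$.

\begin{theorem}\label{thm:random}
For every $d$, all weights, and every $c\in[0,1)$, there is a randomized mechanism on $\R^d$ that is strategyproof, $\alpha(c)$-consistent, and $\beta(c)$-robust, all in expectation.
\end{theorem}

\begin{proof}
Embed $\R^d$ in $\R^{d(d+1)/2}$ and run OCMP there. The optimal cost is unchanged, and Theorem~\ref{thm:main}(a) applies. Suppose the output has projection $z$ onto $\R^d$ and distance $h$ from $\R^d$. Return $z+h\Gamma/\chi_{d+1}$, where $\Gamma$ is a standard Gaussian vector in $\R^d$ and $\chi_m$ denotes an independent chi variable with $m$ degrees of freedom.

The density of $\chi_{d+1}$, divided by its argument, is proportional to the density of $\chi_d$. Let $\Gamma'$ be an independent copy of $\Gamma$. For $u\in\R^d$, rotation invariance gives
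\[
\E\|u-h\Gamma/\chi_{d+1}\|=b\,\E\|\chi_du-h\Gamma\|=b\,\E\big\|\,\|u\|\Gamma'-h\Gamma\big\|=b'\sqrt{\|u\|^2+h^2},
\]
where $b,b'$ depend only on $d$. Setting $h=0$ shows that $b'=1$. So every point of $\R^d$ has the same expected distance to the lottery as its distance to the output of OCMP. All three guarantees carry over.
\end{proof}

\subsection{Impossibility of a Substantially Better Trade-off}

We now prove Theorem~\ref{thm:lower}. The \emph{menu} of an agent is the set of outcomes she can obtain when the other reports are fixed. We use two known facts about deterministic strategyproof rules on $\R^d$.
\begin{itemize}
\item A unanimous rule is continuous (\cite{PSS} for $d=2$, and \cite[Theorem 7.1]{Jia} for all $d$).
\item In a continuous rule, every menu is closed and convex, and the outcome is the projection of the agent's report onto her menu (\cite{KR}; see \cite[Proposition 2.2]{Jia}).
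\end{itemize}
In particular, if the outcome is $z$, then replacing a report $p_i$ by $z+t(p_i-z)$ with $t\ge0$ does not change the outcome.

\begin{lemma}\label{lem:angle}
Let $d\ge2$, and let $g$ be a unanimous strategyproof rule for two agents in which neither is a dictator. There are a point $z$ and orthonormal vectors $u,u'$ with $g(z+tu,z+t'u')=z$ for all $t,t'\ge0$.
\end{lemma}

\begin{proof}
Let $M(b)$ be the first agent's menu when the second reports $b$. It contains $b$. We first find $b$ on the boundary of $M(b)$ with $M(b)\ne\{b\}$. Suppose there is none.

Assume that $M(b_0)=\{b_0\}$ for some $b_0$. For $b\ne b_0$, put $a=2b-b_0$. The second agent's menu at $a$ contains $a$ and $b_0$, and hence $b$. So $g(a,b)=b\ne a$, and $b$ is not interior to $M(b)$. Thus $M(b)=\{b\}$ for all $b$, and the second agent is a dictator. The remaining possibility is that every $b$ is interior to $M(b)$. Then $g(a,b)=z$ implies $g(a,z)=z$ and so $a=z$, which makes the first agent a dictator. Both cases are excluded, so the desired $b$ exists.

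If $M(b)$ has empty interior, take $z\in M(b)\setminus\{b\}$, take $u$ orthogonal to the affine hull of $M(b)$, and take $u'$ in the direction of $b-z$.

Otherwise, cut $M(b)$ by a plane through $b$ and an interior point. On one boundary arc leaving $b$, choose points $z_l$ with $\|z_l-b\|=2^{-l}$ for large $l$. A convex curve has one-sided tangents, so $u'_l=2^l(b-z_l)$ converges to a unit vector $u'$. Let $u_l$ be a unit outer normal of $M(b)$ at $z_l$, and let $u$ be a limit point of these normals. From $\ip{u_l}{b-z_l}\le0$ and $\ip{u_l}{z_{l-1}-z_l}\le0$ we get $\ip{u}{u'}=0$. Finally, $g(z_l+tu_l,z_l+t'u'_l)=z_l$, and continuity gives the claim with $z=b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the prediction to be the instance of Definition~\ref{def:three}, with $W$ as in Lemma~\ref{lem:three}. Agents $1$ and $2$ are at $A$ and $B$. The other $n-2$ agents are at $O$, each with weight $\delta=(1-W)/(n-2)$. We have $\beta_2(c)=\sqrt{1+s^2}/s$ and $W/(1-W)>1/s$. So for large $n$,
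\begin{equation}\label{eq:n}
\frac{W+(1-W)s}{(1-W)\sqrt{1+s^2}+\delta}>\beta_2(c)\qquad\text{and}\qquad\frac{1-\delta}{\delta}>\beta_2(c).
\end{equation}
Suppose that $f$ is strategyproof, $\alpha'$-consistent, and $\beta_2(c)$-robust.

Let $g_j(a,b)$ be the outcome when the first $j$ agents report $a$ and the others report $b$. Each $g_j$ is unanimous. It is also strategyproof, as one sees by changing the reports of a group one at a time. We cannot have $g_2(a,b)\equiv a$. If we did, $B$ would be in the menu of agent $1$ at the predicted profile. The outcome $z$ there would satisfy $\ip{A-z}{B-z}\le0$, and Lemma~\ref{lem:three} would contradict consistency.

We now find a rule $g$ to which Lemma~\ref{lem:angle} applies. If some $g_j$ with $j\ge2$ has no dictator, let $g=g_j$. Otherwise we use a pivotal agent, in the manner of \cite{Barbera}. Since $g_n(a,b)\equiv a$, there is $j\ge3$ with $g_{j-1}(a,b)\equiv b$ and $g_j(a,b)\equiv a$. Let $g(a,b)$ be the outcome when the agents before $j$ report $a$, agent $j$ reports $0$, and the later agents report $b$. Then $g(a,0)=g(0,b)=0$, so $g$ has no dictator. It is also unanimous. Indeed, if $g(a,a)=z\ne a$, then moving agent $j$ to $z$ gives an instance with ratio at least $(1-\delta)/\delta$, contrary to \eqref{eq:n}.

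Take $z,u,u'$ from Lemma~\ref{lem:angle}. Put the first group at $z+u$, the second group at $z+su'$, and the pivotal agent, if there is one, at $z$. The outcome is $z$. The first group has weight at least $W$, and the second has some weight $W'\le1-W$. Comparing $z$ with $z+u$, the approximation ratio is at least
\[
\frac{W+W's}{W'\sqrt{1+s^2}+\delta}.
\]
This expression decreases in $W'$, because $s\delta<W$. By \eqref{eq:n} it exceeds $\beta_2(c)$, a contradiction.
\end{proof}

\end{document}
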